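# The Minimax MSE Ratio of Causal Wiener Filtering with an Unknown Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the current value of a strictly stationary signal from its last $n$ samples, observed in white Gaussian noise of known variance. The signal has zero mean and a signal-to-noise ratio (SNR) in $[1/R,R]$, and is otherwise unknown. An estimator, which may be nonlinear, is judged by the worst-case ratio between its mean-squared error (MSE) and that of the causal Wiener filter with $p\le n$ taps designed for the true spectrum. With $\tau=p\log(p+R)/n$, we show that the minimax ratio is at most $1+O(\sqrt\tau+\tau)$. For $n\ge 2p$, this bound is attained by an estimator computed by convex programming. We then prove a matching lower bound, valid already for Gaussian signals, when $p+R$ is large and $n\le p\sqrt{p+R}$. Thus, for a fixed SNR range and large $p$, order $p\log p$ samples are necessary and sufficient to come within a fixed number of decibels of the Wiener filter for all spectra at once. The best linear estimator has a ratio of order $p+R$, however large $n$ is.

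## 1 Introduction

The filters of Wiener [1] and Kolmogorov [2] require the spectrum of the signal. When it is uncertain, the classical remedy is to minimize the largest MSE over a class of spectra [3]. Eldar and Merhav proposed instead to compete with the filter that knows the spectrum, first through the difference of the two errors [4] and then through their ratio [5]. In [5] they found the minimax ratio estimator among linear estimators, for covariances with prescribed eigenvectors and eigenvalues in prescribed intervals.

The examples in [5] point to a harder problem. There the signal is only known to be stationary, and the uncertainty region is built from the very record that is to be filtered. The resulting estimator is nonlinear, and it is evaluated by simulation. This leaves open how small a ratio can be guaranteed from one noisy record, and how long the record must be. We address these questions for causal filtering in white Gaussian noise.

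Two lines of earlier work are closest. Moon and Weissman [6] and Garber and Hazan [7] compete with the best filter of $p$ taps in the difference sense. For bounded signals and noise, the excess MSE in [7], averaged over $n$ samples, is $O(p^4\log n/n)$. Such bounds say little about the ratio. For a sinusoid, the Wiener error is of order $1/p$, so even an excess MSE of $p/n$ would give a ratio near one only for $n\gg p^2$.

The second line, initiated by Juditsky and Nemirovski [8] and continued in [9, 10, 11], fits a filter whose Fourier transform has a small $\ell_1$ norm. If some filter of length $p$ has MSE $\varrho^2/p$, the guarantees at a given time lose a factor polynomial in $\varrho$. For deterministic signals, a factor of order $\varrho^2\log n$ can be unavoidable [9]. Logarithmic losses in the total error are obtained in [11] for signals obeying a linear recurrence. Separately, adaptation to a Wiener filter within a family indexed by smoothness is treated in [12].

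In this paper we allow every zero-mean strictly stationary signal whose SNR lies in $[1/R,R]$. We assume no smoothness, mixing, ergodicity or finite model order, and no moments beyond the second. We show that the minimax ratio $\Gamma$, relative to the causal Wiener filter with $p\le n$ taps, satisfies

$$1+c_2(\sqrt\tau+\tau)\le\Gamma\le 1+c_1(\sqrt\tau+\tau),\qquad \tau=\frac{p\log(p+R)}{n},$$

with absolute constants $c_1,c_2>0$. The upper bound holds for all $p\le n$ and $R\ge2$. The lower bound holds when $p+R$ is large and $n\le p\sqrt{p+R}$. To our knowledge, no ratio tending to one uniformly over all spectra was previously known for $n=o(p^2)$.

The upper bound rests on a structural fact. Every causal Wiener filter can be replaced, *with no increase in MSE*, by a slightly longer causal filter whose cosine expansion has $\ell_1$ norm at most a constant times that MSE. A filter with a small error is therefore proportionally easy to learn. The autoconvolution used for a similar purpose in [8, 9, 10] increases the error. Our construction is related to the two-sided Christoffel filter of [11]. To learn the filter, we combine the unbiased loss of [6], an entropic penalty in the manner of [13], standard arguments from sequential prediction [14], and Stein's identity [15]. The main difficulty is that the signal is unbounded and the fitted filter depends on the noise that it must remove.

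Section 2 defines the problem. Section 3 develops the convex programming estimator for $n\ge2p$. Section 4 covers $p\le n<2p$ with a second estimator, for which we claim no computational efficiency. Section 5 proves the lower bound, and Section 6 gives examples and comparisons.

## 2 Problem Formulation

Boldface lowercase and uppercase letters stand for vectors and matrices, $(\cdot)^*$ is the conjugate transpose, and $\mathbf e=(1,0,\dots,0)^*$. Filter coefficients are indexed from $0$, and logarithms are natural. The letter $c$ denotes a positive absolute constant that may change from line to line.

We observe the real sequence

$$y_t=x_t+w_t,\qquad 1\le t\le n, \tag{1}$$

where the $w_t$ are independent standard Gaussian variables, independent of the signal. For $R\ge2$, let $\mathcal S(R)$ be the class of zero-mean strictly stationary signals whose variance $P$ lies in $[1/R,R]$.

Let $\mathbf C_j$ be the covariance matrix of $j$ consecutive signal samples. The best linear estimator of $x_t$ from $(y_t,\dots,y_{t-j+1})$ has coefficients and MSE

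$$\mathbf g^{(j)}=\mathbf e-(\mathbf I+\mathbf C_j)^{-1}\mathbf e,\qquad m_j=g^{(j)}_0<1 . \tag{2}$$

The sequence $m_j$ is nonincreasing. The best linear estimator of a whole block of $j$ samples, from the observations in that block, has total MSE

$$d_j=\mathrm{Tr}\left(\mathbf C_j(\mathbf I+\mathbf C_j)^{-1}\right).$$

For $1\le p\le n$, the minimax ratio is

$$\Gamma(n,p,R)=\inf_{\hat x}\ \sup_{x\in\mathcal S(R)}\frac{E\left(\hat x(y_1,\dots,y_n)-x_n\right)^2}{m_p}, \tag{3}$$

where the infimum is over all measurable functions. Throughout, we write

$$m=m_p,\qquad \epsilon=\frac1{p+R},\qquad L=\log(p+R)>1,\qquad \tau=\frac{pL}{n}.$$

Two simple facts will be used repeatedly.

**Lemma 1.** *For every signal in $\mathcal S(R)$ and every $j\le2p$,*

$$d_j\le 2pm,\qquad m\ge\epsilon/2,\qquad \log\det(\mathbf I+\mathbf C_j)\le 6pLm .$$

*Proof.* Each sample in a block of length $2p$ is the first or the last of $p$ consecutive samples of the block. The covariance is invariant under time reversal, so $d_{2p}\le2pm$. Eigenvalue interlacing gives $d_j\le d_{2p}$.

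The function $\lambda/(1+\lambda)$ is subadditive, so $d_{2p}\ge 2pP/(1+2pP)$. Hence $m\ge1/(R+2p)\ge\epsilon/2$.

Finally, every eigenvalue $\lambda$ of $\mathbf C_j$ satisfies $1+\lambda\le1+2pR\le e^{2L}$, and therefore

$$\log(1+\lambda)\le\left(1+\log(1+\lambda)\right)\frac{\lambda}{1+\lambda}\le \frac{3L\lambda}{1+\lambda}.$$

Summing over the eigenvalues completes the proof. □

The second fact is the averaging device of Yang and Barron [16], in the form used for stationary processes in [17].

**Lemma 2.** *For $1\le k\le M$, let $t_k\le n$ and let $f_k(y_1,\dots,y_{t_k})$ estimate $x_{t_k}$ with error $\mathrm{MSE}_k$. Then*

$$\hat x=\frac1M\sum_{k=1}^M f_k(y_{n-t_k+1},\dots,y_n) \tag{4}$$

*estimates $x_n$ with MSE at most $M^{-1}\sum_k\mathrm{MSE}_k$.*

*Proof.* By strict stationarity, the $k$th term estimates $x_n$ with error $\mathrm{MSE}_k$. The squared error is convex. □

## 3 The Convex Programming Estimator

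### 3.1 A Substitute for the Wiener Filter

Let $h=\lceil p/2\rceil$ and $q=p+h-1$, so that $h\le p\le q<2p$. Let $\mathbf A$ be the $q\times(4q+1)$ matrix whose columns $\mathbf a_j$ are $\mathbf a_0=\mathbf e$ and the vectors

$$\pm\left(0,\cos\omega,\cos2\omega,\dots,\cos(q-1)\omega\right)^*,\qquad \omega\in\Omega=\{\pi k/q:0\le k<2q\}.$$

**Proposition 1.** *For every signal in $\mathcal S(R)$ there is a vector $\boldsymbol\theta^\circ\ge0$ such that the causal filter $\mathbf g^\circ=\mathbf A\boldsymbol\theta^\circ$ has MSE at most $m$, and*

$$\|\mathbf g^\circ\|^2\le m,\qquad \|\boldsymbol\theta^\circ\|_1\le 11m .$$

*Proof.* Pad the filters (2) with zeros and put

$$\mathbf g^\circ=\frac1h\sum_{j=p}^{q}\mathbf g^{(j)} .$$

By convexity its MSE is at most $m$. The noise alone contributes $\|\mathbf g^\circ\|^2$ to this MSE, so $\|\mathbf g^\circ\|^2\le m$. By (2), $0\le g_0^\circ\le m$.

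Let $G_j(\omega)$ and $G(\omega)$ be the frequency responses of $\mathbf g^{(j)}$ and $\mathbf g^\circ$. With $\mathbf v_j(\omega)=(1,e^{i\omega},\dots,e^{i(j-1)\omega})^*$, define

$$F_j(\omega)=\mathbf v_j^*(\mathbf I+\mathbf C_j)^{-1}\mathbf v_j\le j,\qquad F_0=0 .$$

Since $\mathbf C_j$ is Toeplitz, the formula for a partitioned inverse reads

$$(\mathbf I+\mathbf C_j)^{-1}=\frac{(\mathbf e-\mathbf g^{(j)})(\mathbf e-\mathbf g^{(j)})^*}{1-m_j}+\begin{bmatrix}0&\mathbf 0\\ \mathbf 0&(\mathbf I+\mathbf C_{j-1})^{-1}\end{bmatrix}.$$

It follows that $|1-G_j|^2\le F_j-F_{j-1}$. Averaging over $j$ gives

$$|1-G|^2\le\frac{F_q-F_{p-1}}h\le1+\frac{\delta}{h},\qquad \delta(\omega)=p-1-F_{p-1}(\omega)\ge0 .$$

Consequently $\mathrm{Re}\,G\ge-\delta/(2h)$, and so $|\mathrm{Re}\,G|\le\mathrm{Re}\,G+\delta/h$.

Both $\mathrm{Re}\,G$ and $\delta$ are trigonometric polynomials of degree less than $q$. Their means over $\Omega$ therefore equal their constant terms, which are $g^\circ_0\le m$ and $d_{p-1}\le4hm$. Thus the mean of $|\mathrm{Re}\,G|$ over $\Omega$ is at most $5m$.

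A real causal filter is determined by the real part of its response:

$$g^\circ_s=\frac1q\sum_{\omega\in\Omega}\mathrm{Re}\,G(\omega)\cos s\omega,\qquad 1\le s<q .$$

This expresses $\mathbf g^\circ$ in the columns of $\mathbf A$ with nonnegative weights of total at most $g_0^\circ+10m\le11m$. □

### 3.2 The Estimator and Its MSE Ratio

Suppose that $n\ge2p$. Cut the record into $\lfloor n/(2p)\rfloor$ frames of length $2p$, and call the last $h$ instants of each frame *test times*. Denote them by $t_1<\dots<t_M$, and note that $n/8\le M\le n/2$. Let

$$\mathbf y_k=(y_{t_k},y_{t_k-1},\dots,y_{t_k-q+1})^*=\mathbf x_k+\mathbf w_k .$$

Since $q+h-1<2p$, this window lies inside the frame of $t_k$. Following [6], define

$$\ell_k(\mathbf g)=(y_{t_k}-\mathbf g^*\mathbf y_k)^2+2g_0-1 .$$

For a fixed filter $\mathbf g$, the expectation of $\ell_k(\mathbf g)$ is the MSE of $\mathbf g$.

For nonnegative vectors, put

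$$D(\boldsymbol\theta\|\boldsymbol\theta')=\sum_j\left(\theta_j\log\frac{\theta_j}{\theta'_j}-\theta_j+\theta'_j\right)\ge0 .$$

Let $\boldsymbol\beta$ have all entries equal to $\epsilon/(4q+1)$, and define

$$\Psi(\boldsymbol\theta)=\|\mathbf A\boldsymbol\theta\|^2+\|\boldsymbol\theta\|_1+\frac1LD(\boldsymbol\theta\|\boldsymbol\beta),\qquad \mu=K\left(\sqrt{MpL}+pL\right),$$

where $K\ge4$ is a constant. For $0\le k\le M$, let $\boldsymbol\theta_k$ minimize, over $\boldsymbol\theta\ge0$, the convex function

$$J_k(\boldsymbol\theta)=\sum_{i=1}^k\ell_i(\mathbf A\boldsymbol\theta)+\left(1+\frac kM\right)\mu\Psi(\boldsymbol\theta). \tag{5}$$

Put $\mathbf g_k=\mathbf A\boldsymbol\theta_k$ and $f_k(y_1,\dots,y_{t_k})=\mathbf g_k^*\mathbf y_k$. Our estimator is the average (4) of these functions.

**Theorem 1.** *There are absolute constants $K$ and $c_1$ such that, for all $n\ge2p$, $R\ge2$ and $x\in\mathcal S(R)$, the estimator defined by (4) and (5) satisfies*

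$$E(\hat x-x_n)^2\le\left(1+c_1(\sqrt\tau+\tau)\right)m_p .$$

*Proof.* The proof has five stages. We first bound the fitted losses, and then relate them to the true errors. This produces a signal term and a noise term, which we treat in the third and fourth stages. The last stage combines the bounds. Constants $c$ do not depend on $K$.

Set $\eta=\mu/M$ and $\rho=pL/\mu$. The choice of $\mu$ gives

$$\rho\le1/K,\qquad \rho\le\eta/K^2,\qquad \eta\le cK(\sqrt\tau+\tau). \tag{6}$$

The function $J_k$ is strictly convex and coercive, and its slope is $-\infty$ where a coordinate vanishes. Hence $\boldsymbol\theta_k$ is unique and strictly positive, and it is a smooth function of the data by the implicit function theorem.

On the feasible set $g_0=\theta_0\ge0$, so $\ell_i\ge-1$. The comparison $J_k(\boldsymbol\theta_k)\le J_k(\boldsymbol\beta)$ then shows that $\Psi(\boldsymbol\theta_k)$ and $\ell_i(\mathbf g_k)$, $i\le k$, are integrable. We write

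$$V_k=J_k(\boldsymbol\theta_k),\qquad \Delta_k=E(V_k-V_{k-1}),\qquad \psi_k=E\Psi(\boldsymbol\theta_k).$$

*Stage 1: the fitted losses.* Since $V_{k-1}\le J_{k-1}(\boldsymbol\theta_k)$,

$$\Delta_k\ge E\ell_k(\mathbf g_k)+\eta\psi_k . \tag{7}$$

By Proposition 1 and Lemma 1,

$$D(\boldsymbol\theta^\circ\|\boldsymbol\beta)\le 11m\log\frac{11(4q+1)}{\epsilon}+\epsilon\le cLm ,$$

so that $\Psi(\boldsymbol\theta^\circ)\le cm$. As $V_0\ge0$, we obtain

$$\sum_{k=1}^M\Delta_k\le EJ_M(\boldsymbol\theta^\circ)\le Mm+c\mu m . \tag{8}$$

*Stage 2: the true errors.* Fix $k$. Write $\mathbf G_k=\sum_{i\le k}\mathbf y_i\mathbf y_i^*$, $\mu_k=(1+k/M)\mu$ and $r=y_{t_k}-f_k$. One half of the Hessian of $J_k$ at $\boldsymbol\theta_k$ is

$$\mathbf H=\mathbf A^*(\mathbf G_k+\mu_k\mathbf I)\mathbf A+\frac{\mu_k}{2L}\,\mathrm{diag}(1/\theta_{kj}).$$

Let $\mathbf S=\mathbf A\mathbf H^{-1}\mathbf A^*$, so that $\mathbf z^*\mathbf S\mathbf z=\max_{\mathbf b}\{2\mathbf z^*\mathbf A\mathbf b-\mathbf b^*\mathbf H\mathbf b\}$. Dropping either term of $\mathbf H$ in this formula gives

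$$\mathbf S\preceq(\mathbf G_k+\mu\mathbf I)^{-1},\qquad \mathbf S\preceq\frac{2L}\mu\sum_j\theta_{kj}\mathbf a_j\mathbf a_j^* . \tag{9}$$

The sample $y_{t_k}$ enters $J_k$ only through $\ell_k$. Differentiating the equation $\nabla J_k(\boldsymbol\theta_k)=0$ with respect to this sample yields

$$\frac{\partial\mathbf g_k}{\partial y_{t_k}}=\mathbf S\left(r\mathbf e+(1-g_{k0})\mathbf y_k\right),$$

and hence

$$\frac{\partial f_k}{\partial y_{t_k}}=g_{k0}+(1-g_{k0})\,\mathbf y_k^*\mathbf S\mathbf y_k+r\,\mathbf y_k^*\mathbf S\mathbf e .$$

This derivative is integrable, because $\mathbf y_k^*\mathbf S\mathbf y_k\le1$ and $\mathbf e^*\mathbf S\mathbf e\le1/\mu$. Stein's identity [15], together with $g_{k0}\ge0$, gives

$$\mathrm{MSE}_k=E\left(r^2+2\frac{\partial f_k}{\partial y_{t_k}}-1\right)\le E\ell_k(\mathbf g_k)+E\left(3\,\mathbf y_k^*\mathbf S\mathbf y_k+r^2\,\mathbf e^*\mathbf S\mathbf e\right).$$

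Define the signal term and the noise term by

$$u_k=E\,\mathbf x_k^*(\mathbf G_k+\mu\mathbf I)^{-1}\mathbf x_k,\qquad v_k=\frac L\mu\,E\sum_j\theta_{kj}(\mathbf a_j^*\mathbf w_k)^2 .$$

By (9), $E\,\mathbf y_k^*\mathbf S\mathbf y_k\le2u_k+4v_k$. Also,

$$r^2\le2(\mathbf a_0^*\mathbf w_k)^2+2(f_k-x_{t_k})^2,\qquad \mathbf e^*\mathbf S\mathbf e\le\frac{\min(2L\theta_{k0},1)}{\mu},$$

so that $E(r^2\mathbf e^*\mathbf S\mathbf e)\le4v_k+2\,\mathrm{MSE}_k/\mu$. Using (7), we conclude that

$$\left(1-\frac2\mu\right)\mathrm{MSE}_k+\eta\psi_k\le\Delta_k+6u_k+16v_k . \tag{10}$$

*Stage 3: the signal term.* Let $\mathbf X_k$ and $\mathbf W_k$ be the matrices with rows $\mathbf x_i^*$ and $\mathbf w_i^*$, $i\le k$. For any matrix $\mathbf Y$,

$$\mathbf z^*(\mathbf Y^*\mathbf Y+\mu\mathbf I)^{-1}\mathbf z=\min_{\boldsymbol\alpha}\left\{\|\boldsymbol\alpha\|^2+\frac1\mu\|\mathbf z-\mathbf Y^*\boldsymbol\alpha\|^2\right\}.$$

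Take $\mathbf z=\mathbf x_k$ and $\mathbf Y=\mathbf X_k+\mathbf W_k$, and substitute the $\boldsymbol\alpha$ that is optimal for $\mathbf Y=\mathbf X_k$. This vector depends only on the signal. Each column of $\mathbf W_k$ has independent entries. So, given the signal, $\mathbf W_k^*\boldsymbol\alpha$ has mean zero and expected squared norm $q\|\boldsymbol\alpha\|^2\le\mu\|\boldsymbol\alpha\|^2$. Therefore

$$u_k\le2E\,\mathbf x_k^*(\mathbf X_k^*\mathbf X_k+\mu\mathbf I)^{-1}\mathbf x_k\le2E\log\frac{\det(\mathbf X_k^*\mathbf X_k+\mu\mathbf I)}{\det(\mathbf X_{k-1}^*\mathbf X_{k-1}+\mu\mathbf I)} .$$

We sum over $k$ and use the concavity of $\log\det$, Lemma 1 and (6):

$$\sum_{k=1}^Mu_k\le2\log\det(\mathbf I+\mathbf C_q/\eta)\le12\max(1,1/\eta)\,pLm\le12\mu m . \tag{11}$$

*Stage 4: the noise term.* The weights $\theta_{kj}$ depend on $\mathbf w_k$, so we compare them with weights that do not. Let $k'$ index the last test time of the preceding frame, with $k'=0$ in the first frame. Put $D_k=E\,D(\boldsymbol\theta_k\|\boldsymbol\theta_{k'})$.

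The gradient of $J_{k'}$ vanishes at $\boldsymbol\theta_{k'}$. The Bregman divergence of $D(\cdot\|\boldsymbol\beta)$ is $D$ itself, and the other terms of $J_{k'}$ are convex. Hence

$$J_{k'}(\boldsymbol\theta_k)-V_{k'}\ge\frac{\mu}{L}D(\boldsymbol\theta_k\|\boldsymbol\theta_{k'}).$$

Since $\mu/L=p/\rho$, it follows that

$$\frac p\rho D_k\le\sum_{k'<i\le k}\Delta_i-E\sum_{k'<i\le k}\ell_i(\mathbf g_k). \tag{12}$$

In particular, $D_k$ is finite.

We next record an entropy inequality, of the kind used to control selection bias in [18]. If the variables $\zeta_j$ depend only on the noise in the frame of $t_k$, and $Ee^{\zeta_j}\le2$, then

$$E\sum_j\theta_{kj}\zeta_j\le3D_k+2\psi_k . \tag{13}$$

Indeed, Young's inequality gives

$$\sum_j\theta_{kj}\zeta_j\le D(\boldsymbol\theta_k\|\boldsymbol\theta_{k'})+\sum_j\theta_{k'j}(e^{\zeta_j}-1).$$

By independence, the right side has mean at most $D_k+E\|\boldsymbol\theta_{k'}\|_1$. The same inequality with every $\zeta_j=-\log2$ gives $E\|\boldsymbol\theta_{k'}\|_1\le2D_k+2\psi_k$. This proves (13).

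Since $\|\mathbf a_j\|^2\le q$, we may take $\zeta_j=(\mathbf a_j^*\mathbf w_k)^2/(4q)$ in (13), which yields

$$v_k\le24\rho(D_k+\psi_k). \tag{14}$$

To bound $D_k$ through (12), we show that the filter cannot overfit a single frame by much:

$$E\sum_{k'<i\le k}\ell_i(\mathbf g_k)\ge-cp\,(m+\psi_k+D_k). \tag{15}$$

The sum involves $s=k-k'\le h$ consecutive test times. Let $\mathbf x,\mathbf w\in\mathbb R^s$ be the signal and noise at these times. Let $\mathbf X$ and $\mathbf W$ be the $s\times q$ matrices with rows $\mathbf x_i^*$ and $\mathbf w_i^*$, $k'<i\le k$. Put

$$\boldsymbol\Pi=\mathbf C_s(\mathbf I+\mathbf C_s)^{-1},\qquad \mathbf z=(\mathbf I-\boldsymbol\Pi)\mathbf w,\qquad \boldsymbol\xi=\mathbf X^*\mathbf z-\mathbf W^*\boldsymbol\Pi\mathbf w .$$

Apply $\|\mathbf r\|^2\ge2\mathbf z^*\mathbf r-\|\mathbf z\|^2$ to the residual $\mathbf r=\mathbf w+\mathbf x-(\mathbf X+\mathbf W)\mathbf g_k$. Since $g_{k0}\ge0$, we get

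$$\sum_{k'<i\le k}\ell_i(\mathbf g_k)\ge(\|\mathbf w\|^2-s)+2\mathbf z^*\mathbf x-\|\boldsymbol\Pi\mathbf w\|^2-2\boldsymbol\xi^*\mathbf g_k-2\mathbf w^*\mathbf W\mathbf g_k .$$

The first two terms have mean zero, and $E\|\boldsymbol\Pi\mathbf w\|^2=\|\boldsymbol\Pi\|_F^2\le d_s$.

For the fourth term, every column of $\mathbf X$ has covariance $\mathbf C_s$, so

$$E\|\mathbf X^*\mathbf z\|^2=q\,\mathrm{Tr}\left((\mathbf I-\boldsymbol\Pi)^2\mathbf C_s\right)\le qd_s .$$

Entry $j$ of $\mathbf W^*\boldsymbol\Pi\mathbf w$ is a Gaussian quadratic form. Its mean is the sum of the $j$th diagonal of $\boldsymbol\Pi$, and its variance is at most $2\|\boldsymbol\Pi\|_F^2$. Hence

$$E\|\mathbf W^*\boldsymbol\Pi\mathbf w\|^2\le(s+2q)\|\boldsymbol\Pi\|_F^2\le3qd_s .$$

It follows that $2E\boldsymbol\xi^*\mathbf g_k\le E\|\boldsymbol\xi\|^2/q+qE\|\mathbf g_k\|^2\le8d_s+q\psi_k$.

For the last term, take $\zeta_j=\mathbf w^*\mathbf W\mathbf a_j/(4q)$. This is a quadratic form in the noise of the frame. The entries of $\mathbf a_j$ lie in $[-1,1]$, so the eigenvalues $\lambda$ of the form satisfy $\sum\lambda\le1/4$ and $\sum\lambda^2\le1/16$. Thus

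$$\log Ee^{\zeta_j}=-\tfrac12\sum\log(1-2\lambda)\le\sum(\lambda+2\lambda^2)<\log2 .$$

By (13), $2E\mathbf w^*\mathbf W\mathbf g_k\le8q(3D_k+2\psi_k)$. Since $d_s\le2pm$, this establishes (15).

For $K$ large enough, (12) and (15) imply

$$D_k\le\frac{2\rho}p\sum_{k'<i\le k}\Delta_i+c\rho(m+\psi_k). \tag{16}$$

*Stage 5: conclusion.* Let $U=\sum_k(6u_k+16v_k)$ and $\Sigma=\sum_k\psi_k$. Both are finite. By (10), $\Delta_i+6u_i+16v_i\ge0$. Replace $\Delta_i$ in (16) by this larger, nonnegative quantity, and sum over $k$. Each index $i$ occurs at most $h\le p$ times, so (8) gives

$$\sum_kD_k\le c\rho\,(Mm+\mu m+U+\Sigma).$$

Combining this with (11), (14) and (6),

$$U\le c\mu m+c\rho^2(Mm+\mu m+U)+c\rho\Sigma\le c\mu m+\frac c{K^2}(U+\eta\Sigma).$$

Fix $K$ so that the last coefficient is at most $1/2$. Then $U\le c\mu m+\eta\Sigma$. When we sum (10) over $k$, the terms $\eta\Sigma$ cancel, and (8) leaves

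$$\left(1-\frac2\mu\right)\frac1M\sum_k\mathrm{MSE}_k\le(1+c\eta)m .$$

Finally, $1/\mu\le\rho\le\min(1/4,\eta)$. The theorem follows from (6) and Lemma 2. □

The estimator requires at most $n/2$ convex programs, each in $4q+1<8p$ variables. They need not be solved exactly, because

$$J_k(\boldsymbol\theta)-V_k\ge\left(\mathbf y_k^*\mathbf A(\boldsymbol\theta-\boldsymbol\theta_k)\right)^2 .$$

An objective accuracy of $\epsilon/n^2$ therefore changes the estimate by at most $\sqrt{2m}/n$, which affects only $c_1$.

## 4 An Alternative Estimator for Short Records

When $p\le n<2p$, the record does not contain a full frame. In this range $\tau>L/2$, so a ratio of order $L$ suffices. We obtain it by applying the exponential weighting of Leung and Barron [19] sequentially to sparse sums of sinusoids.

**Theorem 2.** *For $p\le n<2p$ and $R\ge2$, there is an estimator with $E(\hat x-x_n)^2\le cL\,m_p$ for every $x\in\mathcal S(R)$.*

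*Proof.* We first show that the signal is close to the span of $O(d_n)$ sinusoids. Note that $d_n\ge d_1\ge1/(2R)$.

Let $N=\lceil5n^2R\rceil$. Round each frequency of the signal spectrum, symmetrically, to a nearest multiple of $2\pi/N$, and let $\mathbf C'$ be the resulting $n\times n$ covariance. Rounding moves $\mathbf v_n(\omega)$ by a squared distance of at most $\pi^2n^3/N^2$. Hence

$$\mathbf C_n\preceq2\mathbf C'+\frac{\mathbf I}{nR},\qquad \mathbf C'\preceq2\mathbf C_n+\frac{\mathbf I}{nR}. \tag{17}$$

In particular,

$$d'=\mathrm{Tr}\left(\mathbf C'(\mathbf I+\mathbf C')^{-1}\right)\le2d_n+1/R\le4d_n .$$

Write $\mathbf C'=\sum_{j=1}^{2N}\alpha_j\mathbf c_j\mathbf c_j^*$, where $\alpha_j\ge0$ and the $\mathbf c_j$ are the sampled cosines and sines at the grid frequencies. For a set of indices $S$, let $\mathbf P_S$ project onto the span of $\{\mathbf c_j:j\in S\}$. Let $\mathbf B$ be the Gram matrix of the vectors $\sqrt{\alpha_j}\,\mathbf c_j$.

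As in [20], draw $S$ with probability $\det\mathbf B_S/\det(\mathbf I+\mathbf B)$. Differentiating $\det(\mathbf I+z\mathbf B)=\sum_Sz^{|S|}\det\mathbf B_S$ at $z=1$ gives $E|S|=d'$. Moreover,

$$\mathrm{Tr}\left((\mathbf I-\mathbf P_S)\mathbf C'\right)=\sum_{j\notin S}\frac{\det\mathbf B_{S\cup\{j\}}}{\det\mathbf B_S}.$$

The expectation of this sum is again $E|S|$, since each set is counted once for each of its elements. By (17), some set $S$ therefore satisfies

$$|S|\le8d_n,\qquad \mathrm{Tr}\left((\mathbf I-\mathbf P_S)\mathbf C_n\right)\le18d_n . \tag{18}$$

Now define a distribution $\pi$ on $\mathbf u\in\mathbb R^n$ that does not depend on the signal. Choose $S$ with probability proportional to $N^{-2|S|}$, and then draw $\mathbf u\sim\mathcal N(0,2nR\,\mathbf P_S)$. The normalizing constant of the first choice is at most $e^{2/N}\le e^{d_n}$. Let

$$Z_t=\int \exp\Big(-\frac14\sum_{s\le t}(y_s-u_s)^2\Big)\,d\pi(\mathbf u).$$

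Let $\pi_t$ be the distribution obtained by reweighting $\pi$ with this integrand, and let $f_t$ be the mean of $u_t$ under $\pi_t$.

Then $\partial f_t/\partial y_t$ is half the variance of $u_t$ under $\pi_t$. By Stein's identity and Jensen's inequality,

$$E(f_t-x_t)^2=E\int(y_t-u_t)^2d\pi_t-1\le4E\log\frac{Z_{t-1}}{Z_t}-1 .$$

The required integrability follows from the next bound. Keeping in $Z_n$ only the set of (18), a Gaussian integration gives, with $\mathbf y=(y_1,\dots,y_n)^*$,

$$-4\log Z_n\le\|(\mathbf I-\mathbf P_S)\mathbf y\|^2+\frac{\|\mathbf P_S\mathbf y\|^2}{1+nR}+2|S|\log(1+nR)+8|S|\log N+4d_n .$$

Since $\mathbf C_n\preceq nR\,\mathbf I$ and $\log(nR)\le2L$, the right side has mean at most $n+cLd_n$. Hence

$$\sum_{t=1}^nE(f_t-x_t)^2\le cLd_n\le cLnm,$$

where the last step uses Lemma 1. Lemma 2 completes the proof. □

## 5 A Lower Bound on the Minimax Ratio

We use a sparse prior, in the spirit of Donoho and Johnstone [21]. A few frequency bands carry a signal that is strong enough to help the Wiener filter, but too weak to be located from the data.

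Let $\mathcal B_1,\dots,\mathcal B_J$ be disjoint sets, each consisting of $b$ multiples of $2\pi/n$ in $(0,\pi)$. For $s>0$ and $T\subset\{1,\dots,J\}$, consider the stationary Gaussian signal

$$x_t=\frac{\xi_0}{\sqrt R}+\sqrt{\frac{2s}n}\sum_{j\in T}\sum_{\omega\in\mathcal B_j}(\xi_\omega\cos\omega t+\xi'_\omega\sin\omega t), \tag{19}$$

with independent standard Gaussian amplitudes. Its variance is $1/R+P_T$, where $P_T=2bs|T|/n$.

Let $\kappa=\epsilon^{1/8}$. Draw $T$ by including each index independently with probability $\kappa$, and condition on $|T|\le\lceil2\kappa J\rceil$. Markov's inequality shows that each index still has probability at least $\kappa/2$. Since $2bJ\le n$, we have

$$E|T|\ge\kappa J/2,\qquad P_T\le2\kappa s+2bs/n . \tag{20}$$

**Lemma 3.** *Let $0<\alpha\le2^{-8}$ and $b\min(s,s^2)\le\alpha L$. If $L$ exceeds a constant depending only on $\alpha$, then under this prior every estimator satisfies*

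$$E(\hat x-x_n)^2\ge\left(1-8\sqrt\alpha\,\min(1,s)\right)EP_T .$$

*Proof.* Pass to the real orthonormal Fourier basis of $\mathbb R^n$, in which the noise is still white. The model is invariant under a change of sign of any one coordinate. The errors of the posterior means of different coordinates are therefore uncorrelated. Each cosine coordinate enters $x_n$ with weight $\sqrt{2/n}$. It thus suffices to show that a cosine coordinate in band $j$ has Bayes error at least

$$\Pr(j\in T)\,s\left(1-8\sqrt\alpha\min(1,s)\right).$$

Reveal $T\setminus\{j\}$ to the estimator. The conditional probability that $j\in T$ is then either $0$ or $\kappa$, and only the second case matters. Let $Y$ be the observed coordinate, let $\varpi$ be the posterior probability that $j\in T$, and let $E_1$ denote expectation given $j\in T$. The posterior mean is $\varpi Ys/(1+s)$. By the Cauchy–Schwarz inequality, its error is

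$$\kappa s-\kappa\left(\frac s{1+s}\right)^2E_1(\varpi Y^2)\ge\kappa s\left(1-\frac s{1+s}\sqrt{3E_1\varpi}\right).$$

Let $\Lambda$ be the likelihood ratio of the $2b$ coordinates of the band. Then

$$E_1\log\Lambda=b\left(s-\log(1+s)\right)\le\alpha L .$$

The negative part of $\log\Lambda$ has mean at most $E_1\Lambda^{-1}=1$. Also, $\varpi\le2\kappa\Lambda$. Splitting at $\Lambda=\kappa^{-1/2}$ and using Markov's inequality, we obtain

$$E_1\varpi\le2\sqrt\kappa+\frac{16(\alpha L+1)}L\le17\alpha$$

for large $L$. Since $\sqrt{51}<8$, the lemma follows. □

**Theorem 3.** *There are absolute constants $c_2>0$ and $L_0$ such that, if $R\ge2$, $L\ge L_0$ and $p\le n\le p\sqrt{p+R}$, then*

$$\Gamma(n,p,R)\ge1+c_2(\sqrt\tau+\tau).$$

*The bound remains valid if the supremum in (3) is restricted to Gaussian signals.*

*Proof.* Additional observations can only lower $\Gamma$. After increasing $n$ by a factor of at most four, we may assume that $4p$ divides $n$ and that $n\le4p/\sqrt\epsilon$. This changes $\tau$ by at most the same factor.

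For any prior on $\mathcal S(R)$, $\Gamma$ is at least the Bayes error divided by the prior mean of $m$. We apply this to two choices of (19), taking $L$ large throughout.

*Case 1: $\tau\ge1536$.* Take $\alpha=2^{-8}$, $b=1$ and $s=\alpha L$. If $p\ge3$, use as bands the multiples of $2\pi/p$ in $(0,\pi)$. If $p\le2$, use the single frequency $\pi/2$. In both cases $J\ge p/4$.

Since $L/n\le\log(1+R)$, the second bound in (20) gives $P_T\le R/2$. So the signals belong to $\mathcal S(R)$.

For $p\ge3$, the matrix $\mathbf C_p$ is circulant. It has the eigenvalue $p/R$ and $2|T|$ other nonzero eigenvalues. Hence

$$m=d_p/p\le\epsilon+2|T|/p .$$

The same upper bound holds for $p\le2$, because $m=\epsilon$ when $T$ is empty and $m\le1$ always. By (20), $E|T|/p\ge\kappa/8\ge\epsilon$, so $Em\le3E|T|/p$.

By Lemma 3, the Bayes error is at least $sE|T|/n$. Therefore

$$\Gamma\ge\frac{sp}{3n}=\frac\tau{768}\ge1+\frac\tau{1536}.$$

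*Case 2: $\tau<1536$.* Take

$$\alpha=2^{-22},\qquad b=\frac{n}{4p},\qquad J=p,\qquad s=\sqrt{\alpha\tau}\le1 .$$

Let the bands be consecutive groups of $b$ positive multiples of $2\pi/n$. Then $bs^2\le\alpha L$ and $P_T=s|T|/(2p)\le1/2$. The signals again belong to $\mathcal S(R)$, and $EP_T\ge s\kappa/4$ by (20).

We bound $m$ by exhibiting a filter. Let $\mathbf C=(r_{|i-j|})$ be the $p\times p$ covariance of (19) without its constant term. It is a principal submatrix of a circulant with eigenvalues at most $s$, so $\mathbf C\preceq\mathbf I$.

Two frequencies in the same band differ by at most $\pi/(2p)$, and hence satisfy $|\mathbf v_p(\omega)^*\mathbf v_p(\omega')|^2\ge p^2/2$. Keeping only such pairs and their negatives in the spectral expansion of $\mathrm{Tr}\,\mathbf C^2$, we find

$$F=\frac{\mathrm{Tr}\,\mathbf C^2}p\ge\frac{s^2|T|b^2p}{n^2}=\frac{sP_T}8 .$$

Define $g_0=r_0/4$ and $g_j=(1-j/p)r_j/2$ for $1\le j<p$. Since $F=r_0^2+2\sum_{j\ge1}(1-j/p)r_j^2$, we have

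$$\mathbf g^*\mathbf C\mathbf e=F/4,\qquad \|\mathbf g\|^2\le F/8 .$$

Without the constant term of the signal, the MSE of $\mathbf g$ is therefore

$$P_T-2\mathbf g^*\mathbf C\mathbf e+\mathbf g^*(\mathbf I+\mathbf C)\mathbf g\le P_T-F/4\le(1-s/32)P_T .$$

The gain of $\mathbf g$ at frequency zero is $G_0=\mathbf 1^*\mathbf C\mathbf 1/(4p)\in[0,1]$, where $\mathbf 1$ is the vector of ones. Restore the constant term, and add $(1-G_0)\epsilon$ to every tap. This changes the estimation error by a variable of variance at most $R\epsilon^2+2p\epsilon^2\le2\epsilon$. Thus

$$m\le\left(\sqrt{(1-s/32)P_T}+\sqrt{2\epsilon}\right)^2\le(1-s/64)P_T+130\epsilon/s .$$

The restriction on $n$ gives $s^2\ge\alpha\sqrt\epsilon/4$, so that $s^3\kappa\ge c\,\epsilon^{7/8}$. For large $L$ it follows that $130\epsilon/s\le sEP_T/128$, and hence $Em\le(1-s/128)EP_T$. By Lemma 3,

$$\Gamma\ge\frac{1-s/256}{1-s/128}\ge1+\frac{\sqrt{\alpha\tau}}{256}.$$

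The two cases together prove the theorem. □

The three theorems combine into our main result.

**Theorem 4.** *Consider the model (1) and the minimax ratio (3), with $1\le p\le n$, $R\ge2$ and $\tau=p\log(p+R)/n$. There are absolute constants $c_1,c_2>0$ and $L_0$ such that*

$$\Gamma(n,p,R)\le1+c_1(\sqrt\tau+\tau).$$

*For $n\ge2p$, this bound is attained by the convex programming estimator of Section 3. If $\log(p+R)\ge L_0$ and $n\le p\sqrt{p+R}$, then also*

$$\Gamma(n,p,R)\ge1+c_2(\sqrt\tau+\tau).$$

## 6 Examples and Comparisons

**The required record length.** Let $p+R$ be large, and let $(p+R)^{-1/5}\le\delta\le1$. Then $\delta^{-2}L\le\sqrt{p+R}$, so both parts of Theorem 4 apply. The shortest record for which a ratio of $1+\delta$ can be guaranteed has length of order

$$\frac{p\log(p+R)}{\delta^2}.$$

At the other extreme, the Wiener filter may use the whole record, so that $p=n$. The minimax ratio is then of order $\log(n+R)$ for large $n+R$.

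**Linear estimators.** If (3) is restricted to linear estimators, as in [5], its value is of order $p+R$ for every $n\ge p$. By Lemma 1, the estimator $\hat x=y_n$ has ratio at most $2(p+R)$. For the converse, let a linear estimator give weight $g_0$ to $y_n$.

If $g_0\ge1/2$, the noise alone causes an MSE of at least $1/4$. A constant Gaussian signal of variance $1/R$ has $m=\epsilon$, so the ratio is at least $(p+R)/4$.

If $g_0<1/2$, the frequency response satisfies $|1-G(\omega)|\ge1/2$ for some $\omega$. A Gaussian sinusoid of variance $R$ at that frequency causes an MSE of at least $R/4$. Let $\Phi_\pm$ be the moving averages of length $\lceil p/2\rceil$ modulated to $\pm\omega$. The real filter $\Phi_++\Phi_--\Phi_+\Phi_-$ has at most $p$ taps, reproduces the sinusoid, and has squared norm at most $18/p$. The ratio is therefore at least $pR/72\ge(p+R)/144$.

For $p=n$, nonlinear processing thus reduces the minimax ratio to the order of its logarithm.

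**Deterministic signals.** Theorem 1 also yields a ratio guarantee for individual sequences, the setting of [6, 7], with Gaussian noise. Let $n\ge2p$. Let $x_1,\dots,x_N$ be any sequence, extended by zeros, with $\|x\|^2/(N+n)\in[1/R,R]$. Apply the estimator to a sliding window of length $n$, supplying simulated noise for $t\le0$. Then

$$\sum_{t=1}^NE(\hat x_t-x_t)^2\le\left(1+c_1(\sqrt\tau+\tau)\right)\min_{\mathbf g\in\mathbb R^p}\left\{\|x-\mathbf g\star x\|^2+(N+n)\|\mathbf g\|^2\right\},$$

where $\star$ denotes convolution on the integers. To see this, repeat the padded sequence with period $N+n$, and apply a uniformly random shift and a random sign. The result belongs to $\mathcal S(R)$, and its Wiener error is the displayed minimum divided by $N+n$. The sign does not affect the error, because the estimator is an odd function of the data.
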